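# How Much Course Correction Does a Regret Certificate Need? A Sharp Trade-off in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Course correction, proposed by Luo and Bayati for $d$-dimensional linear bandits, overrides a base algorithm whenever a data-driven regret bound is too weak. We ask how many overrides such a bound requires when the base algorithm is in fact right. Consider an arbitrary sequence of $T$ action sets, fixed in advance and revealed online. We show that the smallest regret that can be certified by correcting a fraction $p$ of the rounds is, up to logarithmic factors,
$$\sqrt{dT/p}\,\cdot\max\{1,pd\}^{1/8}.$$
The confidence ellipsoid gives only $d\sqrt{T/p}$. The trade-off changes regime at $p=1/d$, where the certificate equals the minimax regret $d\sqrt T$, and it reaches $d^{5/8}\sqrt T$ at constant $p$. As an application, we construct a minimax optimal algorithm that overrides a correct greedy policy in a fraction $\tilde O(1/d)$ of the rounds, which is the best possible.

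## 1. Introduction

In a stochastic linear bandit, a decision-maker repeatedly selects a vector and receives a noisy reward that is linear in an unknown parameter $\theta^\star\in\mathbb R^d$. The optimistic algorithm OFUL attains the minimax regret $\tilde O(d\sqrt T)$ (Dani et al. 2008, Abbasi-Yadkori et al. 2011). Greedy and Thompson sampling often do better in practice, but they can fail badly, for instance under a misspecified prior (Hamidi and Bayati 2020).

Luo and Bayati (2023) treat these methods as members of one family, POFUL, in which actions are chosen using a *pivot* parameter. They compute a regret bound from the geometry of the confidence ellipsoid and substitute an OFUL action when that bound is too large. Their method has two figures of merit: the regret it certifies and the fraction of actions it replaces. The second is studied by simulation.

Some corrections are unavoidable even when the pivot equals $\theta^\star$, because the decision-maker does not know that it does. This raises two questions. What is the best certificate that a given fraction of corrections can buy? Does the confidence ellipsoid deliver it? We answer both, with the following *contributions*.

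1. We construct a monitor that certifies regret $\tilde O(\sqrt{dT/p}\max\{1,pd\}^{1/8})$ for every sequence of action sets. It needs no curvature, no distributional assumption on the sets, and no action that is available twice.

2. We prove a matching lower bound for all monitors. For $p>1/d$, it uses a nested sequence of random spherical codes.

3. We derive a course-corrected algorithm with minimax optimal regret and an optimal number of corrections. We also show that the improvement over the ellipsoid requires action sets that do not react to past rewards.

### 1.1. Other Related Literature

The closest work is Cutkosky et al. (2022). On the fixed unit ball, they assess a hinted action by repeating one random perturbation, at a cost $d$ times smaller than that of learning. Arias-Castro (2012) studies the underlying detection problem when every unit vector can be measured at every step. A recent preprint (arXiv:2612.11476) compares the costs of estimating the optimal value and identifying the best action on fixed action sets. Lattimore (2015) determines the price of favoring one arm in a multi-armed bandit. All of these keep the action set fixed. Changing sets are the main difficulty here, and they produce the second regime.

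Goldwasser et al. (2021) compare verification with learning in the PAC model. Another line of work dispenses with optimism on curved action sets (Abeille et al. 2025, Güçlü et al. 2026, Ben Yahmed et al. 2026).

Our proofs adapt several classical ideas:

- chi-square detection (Ingster and Suslina 2003);
- leverage scores from optimal design (Kiefer and Wolfowitz 1960);
- trace duality and $K$-convexity (Pisier 1989);
- the Gaussian-shift proof of the dual Sudakov inequality (Ledoux and Talagrand 1991);
- soft covering (Wyner 1975).

## 2. Setup and Preliminaries

**Notations.** Let $\mathcal B_d$ be the Euclidean unit ball. Write $\|x\|_A^2=x^\top Ax$ and $\operatorname{sym}(A)=(A+A^\top)/2$, and let $A^+$ be the pseudoinverse. For a symmetric convex set $K$, let $\|\cdot\|_K$ be its gauge. The vector $\xi$ is standard Gaussian. A number is *dyadic* if it is an integer power of two.

The letters $c,C$ denote positive absolute constants. Throughout, $d$ exceeds an absolute constant, $\delta\in(0,1/10]$, and $\lambda=\log(T/\delta)$. The notation $\tilde O$ hides powers of $\lambda$.

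**Problem formulation and assumptions.** In round $t\le T$, the decision-maker sees $\mathcal X_t$, selects $x_t\in\mathcal X_t$, and receives $r_t=\langle x_t,\theta^\star\rangle+\varepsilon_t$. The regret of the round is $\langle x_t^\star-x_t,\theta^\star\rangle$, where $x_t^\star$ is optimal in $\mathcal X_t$. A pivot $\tilde\theta$ is given in advance, such as a prior mean or an estimate from historical data.

**Assumption 1 (Boundedness).** $\theta^\star,\tilde\theta\in\mathcal B_d$, and each $\mathcal X_t$ is a nonempty compact subset of $\mathcal B_d$.

**Assumption 2 (Oblivious action sets).** The sets are fixed before play and revealed one at a time. They may depend on $\theta^\star$.

**Assumption 3 (Gaussian noise).** The $\varepsilon_t$ are independent $\mathcal N(0,1)$ variables.

### 2.1. Two Known Tools

**Proposition 1 (Abbasi-Yadkori et al. 2011).** *Let $x_t\in\mathcal B_d$ be predictable and $U_t=aI+\sum_{s<t}x_sx_s^\top$. For fixed $a>0$, we have $\sum_{t\le T}\|x_t\|_{U_t^{-1}}^2\le C_a\,d\log(1+T)$. For $a=1$, with probability at least $1-\delta$, all $t\le T+1$ satisfy*
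$$\Big\|\sum_{s<t}x_s\varepsilon_s\Big\|_{U_t^{-1}}\le\beta_0:=\sqrt{d\log(1+T)+2\log(1/\delta)}.$$

**Proposition 2 (Pisier 1989, Chapter 2).** *Let $f$ map $\mathbb R^d$ measurably into the unit ball of a normed space of dimension at most $d$, and let $Av=\mathbb E[f(\xi)\langle\xi,v\rangle]$. Then $\mathbb E\|A\xi\|\le C\log(d+1)$ in that norm.*

## 3. Monitors and Certificates

The *base action* is $\tilde x_t\in\arg\max_{x\in\mathcal X_t}\langle x,\tilde\theta\rangle$. Playing any other action is a *correction*.

**Definition 1.** A *monitor with budget $p$* is a randomized policy that makes at most $pT$ corrections and may stop at any moment by raising an *alarm*. It *certifies* $B$ if both of the following hold on every instance.

1. If $\theta^\star=\tilde\theta$, the probability of an alarm is at most $\delta$.
2. With probability at least $1-\delta$, the uncorrected rounds before the monitor stops have total regret at most $B$.

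Let $B^\star(p)$ be the infimum of the values that can be certified with budget $p$.

Here corrections are charged by their number. Section 6 also accounts for their regret.

Define
$$u=\theta^\star-\tilde\theta,\qquad K_t=\operatorname{conv}(\pm\mathcal X_t),\qquad h_t(v)=\max_{x\in K_t}\langle x,v\rangle,\qquad F_t=\sum_{s\le t}h_s(u).$$
The base action has regret at most $2h_t(u)$, so it suffices to raise an alarm before $F_t$ becomes large.

To *probe* $x\in\pm\mathcal X_t$, play the corresponding action and record its signed residual $y=\pm(r_t-\langle x_t,\tilde\theta\rangle)\sim\mathcal N(\langle x,u\rangle,1)$. To probe any other $a\in K_t$, probe a random point of $\pm\mathcal X_t$ with mean $a$. The outcome then has mean $\langle a,u\rangle$ and second moment at most $5$. Every outcome is standard normal if $u=0$.

**Example 1 (Confidence ellipsoid).** In a random fraction $p$ of the rounds, probe the action of largest uncertainty $\omega_t=\max_{x\in K_t}\|x\|_{V_t^{-1}}$, where $V_t$ is the design matrix. Then $\sum_t\omega_t=\tilde O(\sqrt{dT/p})$ and $h_t(u)\le\omega_t\|u\|_{V_t}$. The ellipsoid confirms $\|u\|_{V_t}^2=\tilde O(d)$, which certifies $\tilde O(d\sqrt{T/p})$.

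**Example 2 (Chi-square test).** A chi-square test on the same probes confirms $\|u\|_{V_t}^2=\tilde O(\sqrt d)$, which certifies $\tilde O(d^{3/4}\sqrt{T/p})$.

## 4. The Optimal Certificate

Let
$$\Phi(p)=\sqrt{dT/p}\,\max\{1,pd\}^{1/8}=\max\big\{\sqrt{dT/p},\ d^{5/8}p^{-3/8}\sqrt T\big\}.$$
In this section, $p\le1/2$ and $pT\ge d^3$. Proofs are in the appendices.

**Theorem 1 (Upper bound).** *Under Assumptions 1–3, there is a monitor with budget $p$ that has the following properties. If $u=0$, it raises an alarm with probability at most $\delta$. On every instance, with probability at least $1-\delta$, we have $F_t\le C\lambda^8\Phi(p)$ in every round until it stops. In particular, $B^\star(p)=\tilde O(\Phi(p))$.*

**Theorem 2 (Lower bound).** *Under Assumptions 1–3,*
$$B^\star(p)\ge c\max\big\{\sqrt{dT/p},\ d^{5/8}p^{-3/8}\sqrt{T/\log T}\big\}.$$

Ignoring logarithms, the three approaches compare as follows.

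| Method | Certificate at constant $p$ | Budget that certifies $d\sqrt T$ |
|---|---|---|
| Confidence ellipsoid | $d\sqrt T$ | constant |
| Chi-square test | $d^{3/4}\sqrt T$ | $d^{-1/2}$ |
| Optimal monitor | $d^{5/8}\sqrt T$ | $d^{-1}$ |

Assumption 2 cannot be dropped.

**Proposition 3.** *If the action sets may depend on past actions and rewards, no monitor with budget $p$ certifies less than $cd\sqrt{T/p}$.*

**Remark 1 (Other base algorithms).** Our monitor uses only its own probes. For any action sequence, the regret under $\theta^\star$ differs by at most $2F_t$ from the computable regret under $\tilde\theta$. Theorem 1 therefore gives a two-sided data-driven regret bound for any base algorithm, valid until the alarm.

**Remark 2 (Inexact pivots).** Suppose $h_t(u)\le(pT)^{-1/2}$ for all $t$. The likelihood ratio of the probes then has second moment at most $e$ under $u=0$. By Cauchy–Schwarz, the probability of an alarm is at most $\sqrt{e\delta}$.

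## 5. A Data-Driven Monitor

The monitor combines independent *trials*. A trial handles at most $n\in[d^2,T]$ rounds at a dyadic rate $q\in[1/(2d),1]$. Within a trial, $t$ and $F_t$ refer to its own rounds. It plays the base action whenever it does not probe.

Fix large constants $C_1$ and then $C_2$. Choose dyadic numbers $\kappa\in[C_1\lambda,2C_1\lambda]$ and $m\in[2\sqrt{d/q},4\sqrt{d/q}]$, and set
$$b=4\kappa^2\sqrt{n/q},\qquad H=C_2\kappa^2d^{3/4}\sqrt{n/q},\qquad \ell=\lceil n/m\rceil.$$
Note that $qm\ge1$ and $m\le n$.

The construction rests on a dichotomy. A *feedback test* feeds a weak estimate of $u$ back into the choice of probes. If this does not expose $u$, then $L$ nats of information suffice to describe a policy that collects $F_t$ up to an error $\tilde O(d^{3/4}L^{-1/4}\sqrt{n/q})$. *Block tests* detect such a policy once it collects about $\sqrt{dn/q}\,(qL)^{1/4}$. The two terms balance at $L=\sqrt{d/q}$.

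### 5.1. Two Ellipsoids

Each round is independently a *survey round* with probability $q/2$. In a survey round, probe a point $z_t\in\pm\mathcal X_t$ attaining $\omega_t=\max_{x\in K_t}\|x\|_{V_t^{-1}}$. Here $\eta=1/100$, and
$$V_t=\eta^2I+\sum_s z_sz_s^\top,\qquad \zeta_t=V_t^{-1/2}\Big(\eta\xi_0+\sum_s z_sy_s\Big).$$
The sums run over earlier survey rounds, and $\xi_0$ is a standard Gaussian vector drawn once.

The second ellipsoid has matrix $J_t$. It starts at $J_1=I/8$ and is unchanged in survey rounds. In any other round, let $\mathcal A_t$ be the closure of $\{\mathbb E[f(\xi)\xi^\top]:f:\mathbb R^d\to K_t\text{ measurable}\}$. Let $A_t$ attain
$$g_t=\max\big\{\operatorname{tr}(J_t^{-1}AV_t^{1/2}):A\in\mathcal A_t,\ \operatorname{sym}(AV_t^{1/2})\succeq0\big\},\tag{1}$$
and update
$$J_{t+1}=J_t+\frac{\operatorname{sym}(A_tV_t^{1/2})}{\max\{b,g_t\}}.\tag{2}$$
Call a non-survey round *regular* if $g_t\le b$, and put $\nu_t=\sqrt{(\omega_t+1/n)(g_t+1/n)}$.

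**Lemma 1.** *For each regular round $t$ and each $L\ge1$, there is a matrix $M_t^L$, not depending on $u$, with the following property. If $\|u\|_{J_t}\le1$ and $v\sim\mathcal N(u,J_t^{-1}/L)$, then*
$$\mathbb E\,h_t(M_t^Lv-u)\le2\nu_tL^{-1/4}\qquad\text{and}\qquad h_t(u)\le3\nu_t.$$

### 5.2. Candidate Policies

A *seed* is a sequence $W=(w_0,\dots,w_n)$ of vectors in $\mathbb R^d$. Let $P$ be the standard Gaussian law on seeds. For each dyadic *level* $L\in[1,m]$, define
$$Y_t(W)=J_1^{1/2}w_0+\sum_{1\le s<t}(J_{s+1}-J_s)^{1/2}w_s,\qquad x_t^L(W)\in\arg\max_{x\in\pm\mathcal X_t}\langle x,M_t^LJ_t^{-1}Y_t(W)\rangle.$$

Group the regular rounds into consecutive blocks $I_1,I_2,\dots$. Close a block once it has $\ell$ rounds or its sum of $\nu_t$ reaches $H/m$. For a fixed level $L$, start from $\pi_1=P$ and define
$$S_j(W)=\sum_{t\in I_j}x_t^L(W),\qquad \Gamma_j=\mathbb E_{\pi_j}S_jS_j^\top,$$
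$$\psi_j(W)=\min\Big\{1,\frac{L}{md}\|S_j(W)\|^2_{\Gamma_j^+}\Big\},\qquad \frac{d\pi_{j+1}}{d\pi_j}\propto e^{\psi_j}.\tag{3}$$
Seeds that were poorly represented in one block gain weight in the next. The law $\pi_j$ is known when block $j$ begins.

### 5.3. The Tests

**Feedback test.** In each non-survey round, compute
$$a_t=\frac{b}{\kappa\max\{b,g_t\}}A_t\zeta_t.$$
Raise an alarm if $a_t\notin K_t$. Otherwise probe $a_t$ with probability $q$. Raise an alarm if the running sum of these outcomes exceeds $\kappa\sqrt{qn}$.

**Block test $(L,\rho)$.** Here $L$ is a level and $\rho\in[1/\ell,1]$ is dyadic. In each of the first $3m$ blocks, proceed as follows.

1. If $\rho\le q$, draw $q/\rho$ independent seeds from $\pi_j$. Otherwise draw one seed with probability $q/\rho$.
2. Independently across rounds, give each round of the block to at most one drawn seed, each seed receiving it with probability $\rho$. The receiving seed $W$ probes $x_t^L(W)$.
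3. Raise an alarm if the running sum $Z$ of any seed's outcomes satisfies $|Z|>\kappa\sqrt{\rho\ell}$.
4. If $\rho=1$, also raise an alarm if $\sum Z^2/n_Z>D+\kappa\sqrt D$. The sum is over all $D$ seeds drawn so far, and $n_Z$ is the number of probes made by the seed.

**A trial** runs the survey together with one test, chosen uniformly from these $O(\lambda^2)$ tests. It becomes idle rather than exceed $110qn$ probes.

**The monitor** runs $k=\lceil C\lambda^3\rceil$ trials. Put $p'=p/(220k)$ and $\phi=\min\{1,p'd\}$. Take $n=\lceil\phi T\rceil$, and let $q$ be the largest dyadic number not exceeding $\max\{p',1/d\}$. Each round is independently given to at most one trial, each trial receiving it with probability $\phi/k$. The monitor raises an alarm when any trial does. Since $q\phi\le p'$, it makes at most $110kqn\le pT$ probes.

## 6. A Meta-Algorithm for Course Correction

We now attach a fallback to the monitor and control the regret of its probes. Fix $\mu\ge1$ and set
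$$p=\frac1{d\mu^2},\qquad \Delta=\frac{\mu d\sqrt T}{pT},\qquad \beta=2\beta_0+2.$$
Write $\operatorname{gap}_t(x)=\langle\tilde x_t-x,\tilde\theta\rangle$ for the regret of $x$ predicted by the pivot.

**Algorithm 1.** Start with $U=I$ and $v=0$. In each round:

1. Compute the POFUL action $x_t^+\in\arg\max_{x\in\mathcal X_t}\langle x,\tilde\theta\rangle+2\beta\|x\|_{U^{-1}}$.
2. If $\beta\|x_t^+\|_{U^{-1}}>\Delta$, play $x_t^+$ and observe its residual $y$. Add $x_t^+x_t^{+\top}$ to $U$ and $yx_t^+$ to $v$. Raise an alarm if $\|v\|_{U^{-1}}>\beta_0$.
3. Otherwise pass the round to the monitor of Theorem 1, with action set $\{x\in\mathcal X_t:\operatorname{gap}_t(x)\le4\Delta\}$.

After any alarm, run OFUL from scratch.

**Corollary 1.** *Let $T\ge\mu^2d^5$. With probability at least $1-3\delta$, Algorithm 1 has regret $\tilde O(\mu d\sqrt T)$, whatever the pivot. If $\tilde\theta=\theta^\star$, then with probability at least $1-2\delta$ it makes $\tilde O(T/(d\mu^2))$ corrections.*

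*Conversely, suppose an algorithm has regret at most $\mu d\sqrt T$ on every instance and makes at most $N$ corrections whenever $\tilde\theta=\theta^\star$, each with probability at least $1-\delta$. Then $N\ge cT/(d\mu^2)$.*

## 7. Conclusion

We determined, up to logarithmic factors, the best regret certificate available for a given fraction of course corrections. It is smaller than the ellipsoid certificate by a factor between $d^{3/8}$ and $d^{1/2}$.

The results are statistical. We do not claim a polynomial-time implementation, and the hard instances for $p>1/d$ have exponentially many actions. The upper bound tests a pivot declared in advance. Pivots that are continually refitted to the monitor's own observations are not covered.

## Appendix A. Proof of Theorem 1

We first analyze one trial, ignoring its cap on probes. Fix $t^*\le n$ and discard later rounds, so that the last block may be incomplete. Write $F=F_{t^*}$ and $\bar J=J_{t^*+1}$.

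Lemmas 2–5 hold conditionally on the set of survey rounds. Under this conditioning, Assumption 2 makes $V_t$, $J_t$, the blocks and the laws $\pi_j$ deterministic. The lemmas are proved in Appendix B.

**Step 1. False alarms and the feedback test.**

**Lemma 2.** *If $u=0$, each test raises an alarm with probability at most $e^{-10\lambda}$.*

**Lemma 3.** *If $\|u\|_{\bar J}>1$, the feedback test raises an alarm by round $t^*$ with probability at least $0.4$.*

**Step 2. The block tests.** For each level, let $\mathcal S_L=\sum_j\|u\|_{\Gamma_j}^2$.

**Lemma 4.** *Suppose $\|u\|_{\bar J}\le1$ and $\sum_{\rm regular}\nu_t\le H$. Then there are at most $3m$ blocks, and*
$$\sum_{\rm regular}h_t(u)\le\sum_L\sqrt{21md\,\mathcal S_L}+CHm^{-1/4}.$$

**Lemma 5.** *There is a constant $C_3$ with the following property. If there are at most $3m$ blocks and $\mathcal S_L\ge C_3\lambda^3\ell\sqrt{m/q}$, then some block test $(L,\rho)$ raises an alarm by round $t^*$ with probability at least $0.4$.*

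**Step 3. The power of one trial.** Suppose that, for a large constant $C_4$,
$$F\ge C_4\lambda^3d^{5/8}q^{-3/8}\sqrt n.\tag{4}$$
We show that the trial raises an alarm by round $t^*$ with probability at least $c/\lambda^2$.

The value $\omega_t$ is determined before the survey coin of round $t$. Proposition 1 therefore gives
$$\mathbb E\sum_t\omega_t^2=\frac2q\,\mathbb E\sum_{\rm survey}\omega_t^2\le \frac{Cd\lambda}q.$$
Recall that $0\le h_t(u)\le2$. By the Markov and Chebyshev inequalities, the following hold together with probability at least $1/2$:

- $\sum_t\omega_t^2\le Cd\lambda/q$;
- there are at most $10qn$ survey rounds;
- the non-survey rounds contribute at least $F/4$ to $F$.

Condition on such a survey set. Every $A\in\mathcal A_t$ has operator norm at most one, so $\log(\det\bar J/\det J_1)\le Cd\lambda$. Update (2) increases the log determinant by at least $\frac12\min\{1,g_t/b\}$. Hence at most $Cd\lambda$ non-survey rounds are irregular, and $\sum_{\rm regular}g_t\le Cbd\lambda$. By Cauchy–Schwarz,
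$$\sum_{\rm regular}\nu_t\le C\big(\sqrt{nd\lambda/q}\cdot bd\lambda\big)^{1/2}\le H.$$

If neither Lemma 3 nor Lemma 5 applied, Lemma 4 would give
$$F/4\le Cd\lambda+C\lambda^{5/2}\sqrt{nd}\,(m/q)^{1/4}+CHm^{-1/4}\le C\lambda^{5/2}d^{5/8}q^{-3/8}\sqrt n,$$
contradicting (4). So some test has power at least $0.4$.

That test makes at most $qn$ probes in expectation, so the cap interferes with probability at most $0.01$. The trial selects it with probability at least $c/\lambda^2$, which proves the claim.

**Step 4. Combining the trials.** If $p'T<d\lambda$, the bound in Theorem 1 exceeds $2T$, and a monitor that does nothing suffices. Otherwise $d^2\le n\le T$, as required. Lemma 2 bounds the false alarm probability by $ke^{-10\lambda}\le\delta$.

Put $B_0=C\lambda^8\Phi(p)$. If $F_T<B_0$ for the full sequence, there is nothing more to prove. Otherwise consider the first round at which $F_t\ge B_0$, which is deterministic. Since $\Phi(p')\le\sqrt{220k}\,\Phi(p)$, the quantity $\phi B_0/(2k)$ exceeds the right side of (4) when $C$ is large.

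By Chernoff bounds, with probability at least $1-\delta/2$, every trial has by then received at most $n$ rounds, carrying at least $\phi B_0/(2k)$ of $F_t$. Given the assignment of rounds, the trials are independent. They all remain silent with probability at most $(1-c/\lambda^2)^k\le\delta/2$. Outside these events, the monitor stops with $F_t\le B_0+2$. ∎

## Appendix B. Proofs of the Lemmas for Theorem 1

### B.1. Proof of Lemma 1

Drop the index $t$, and write $\bar\omega=\omega+1/n$ and $\bar g=g+1/n$. The set $\mathcal A$ is compact and convex. Maximizing over $f$ pointwise shows that
$$\max_{A\in\mathcal A}\operatorname{tr}(AX^\top)=\mathbb E\,h(X\xi)\quad\text{for every matrix }X.$$

The infimum of $\operatorname{tr}(GAV^{1/2})$ over symmetric $G\succeq J^{-1}$ equals the objective in (1) when $A$ is feasible, and equals $-\infty$ otherwise. Sion's minimax theorem gives
$$g=\inf_{G\succeq J^{-1}}\mathbb E\,h(GV^{1/2}\xi).$$
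Choose $G\succeq J^{-1}$ for which this expectation is at most $\bar g$.

For $\gamma>0$, define
$$\Omega=\gamma^2V^{-1}+\gamma^{-2}GVG,\qquad M=\gamma^{-2}GVG\,\Omega^{-1}.$$
Expanding $XX^\top\succeq0$ with $X=\gamma V^{-1/2}-\gamma^{-1}GV^{1/2}$ gives $\Omega\succeq2G\succeq J^{-1}$.

*Bias.* Since $I-M=\gamma^2V^{-1}\Omega^{-1}$,
$$\|(I-M)u\|_V^2=\gamma^4u^\top\Omega^{-1}V^{-1}\Omega^{-1}u\le\gamma^2u^\top\Omega^{-1}u\le\gamma^2.$$
Thus $h(u-Mu)\le\gamma\bar\omega$.

*Noise.* We have $X\Omega^{-1}X\preceq X$ whenever $0\preceq X\preceq\Omega$. Hence
$$MJ^{-1}M^\top\preceq M\Omega M^\top\preceq\gamma^{-2}GVG.$$
The expectation of a convex function of a centered Gaussian increases with the covariance. Therefore $\mathbb E\,h(MJ^{-1/2}\xi)\le\bar g/\gamma$.

Together these give $\mathbb E\,h(Mv-u)\le\gamma\bar\omega+\bar g/(\gamma\sqrt L)$. Taking $\gamma^2=\bar g/(\bar\omega\sqrt L)$ proves the first claim.

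For the second, take $L=1$. Every $x\in K$ satisfies
$$|\langle x,Mu\rangle|\le\|J^{-1/2}M^\top x\|=\sqrt{\pi/2}\;\mathbb E|\langle x,MJ^{-1/2}\xi\rangle|\le\sqrt{\pi/2}\,\nu.$$
So $h(u)\le h(u-Mu)+h(Mu)\le3\nu$. ∎

### B.2. Proof of Lemma 2

If $u=0$, then $\zeta_t$ is standard Gaussian. For $A\in\mathcal A_t$ we have $\|Av\|_{K_t}\le\mathbb E|\langle\xi,v\rangle|\le\|v\|$. Proposition 2, applied on the span of $K_t$, and Gaussian concentration give $\mathbb P(a_t\notin K_t)\le e^{-\kappa}$.

Let $X$ be the product of a Bernoulli$(\rho)$ variable and an independent standard normal. Then $\mathbb Ee^{sX}\le e^{\rho s^2}$ for $|s|\le1$. When $\rho\ell\ge1$, the exponential maximal inequality shows that the partial sums of $\ell$ independent copies exceed $\kappa\sqrt{\rho\ell}$ in absolute value with probability at most $2e^{1-\kappa}$. This covers each seed and, with $(q,n)$ in place of $(\rho,\ell)$, the feedback sum.

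At any round, given the seeds, the quadratic statistic is $\chi^2_D$. It exceeds its threshold with probability at most $e^{-\kappa/4}$. There are $O(T)$ events in all, so a union bound finishes the proof when $C_1$ is large. ∎

### B.3. Proof of Lemma 3

Replace the law of $\xi_0$ by $\mathcal N(\eta u,I)$. This changes probabilities by at most $\eta\|u\|/2\le0.01$. The vectors $\zeta_t$ are now jointly Gaussian with means $V_t^{1/2}u$. By (2), the Gaussian variable $q\sum_t\langle a_t,u\rangle$ has mean
$$\frac{qb}{\kappa}\big(\|u\|_{\bar J}^2-\|u\|^2/8\big)\ge\frac{qb}{2\kappa}=2\kappa\sqrt{qn}.$$
It is at least $2\kappa\sqrt{qn}$ with probability at least $1/2$.

Condition on survey data for which this happens. If some $a_t\notin K_t$, an alarm occurs. Otherwise the final sum of outcomes has mean at least $2\kappa\sqrt{qn}$ and variance at most $5qn$, so it exceeds the threshold with probability at least $0.9$. The power is at least $0.45-0.01$. ∎

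### B.4. Proof of Lemma 4

At most $m$ blocks close for each of the two reasons, so there are at most $3m$ blocks. Since $\omega_t\le100$, a regular round has $\nu_t\le C\sqrt b\le H/m$. Each block therefore has $\sum\nu_t\le2H/m$. Let $f_j=\sum_{t\in I_j}h_t(u)$.

*A change of measure.* Fix a level $L$. Obtain $Q$ from $P$ by shifting $w_0$ by $\sqrt LJ_1^{1/2}u$, and each $w_s$ with $1\le s\le t^*$ by $\sqrt L(J_{s+1}-J_s)^{1/2}u$. Then
$$\operatorname{KL}(Q\|P)=L\|u\|_{\bar J}^2/2\le L/2,$$
and $L^{-1/2}J_t^{-1}Y_t\sim\mathcal N(u,J_t^{-1}/L)$ under $Q$.

A maximizer $x\in K_t$ of $\langle x,v\rangle$ satisfies $0\le h_t(u)-\langle x,u\rangle\le2h_t(v-u)$. By Lemma 1, the error $e_j=f_j-\langle S_j,u\rangle$ satisfies
$$e_j\ge0,\qquad\mathbb E_Qe_j\le8L^{-1/4}H/m.$$

*Few blocks have high leverage.* Since $\mathbb E_{\pi_j}\|S_j\|_{\Gamma_j^+}^2\le d$, we have $\mathbb E_{\pi_j}e^{\psi_j}\le1+2L/m$. By (3),
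$$\mathbb E_P\exp\Big(\sum_j\psi_j\Big)=\prod_j\mathbb E_{\pi_j}e^{\psi_j}\le e^{6L}.$$
The Donsker–Varadhan inequality gives $\sum_j\mathbb E_Q\psi_j\le7L$. Call block $j$ *good at level $L$* if $\mathbb E_Q\psi_j\le1/4$. At most $28L$ blocks are not good.

*Good blocks.* For a good block, Markov's inequality gives a set of seeds of positive $Q$-measure on which
$$\psi_j\le3\mathbb E_Q\psi_j<1\qquad\text{and}\qquad e_j\le2\mathbb E_Qe_j.$$
The laws $Q$ and $\pi_j$ are equivalent, so we can choose such a seed with $S_j$ in the range of $\Gamma_j$. Cauchy–Schwarz then gives
$$f_j\le\sqrt{\frac{3md}{L}\mathbb E_Q\psi_j}\;\|u\|_{\Gamma_j}+16L^{-1/4}H/m.\tag{5}$$
Over any collection of good blocks, the first terms in (5) sum to at most $\sqrt{21md\,\mathcal S_L}$.

*Combining levels.* Assign each block to the largest level at which it is good. At most $56L$ blocks are assigned to $L$: for $L<m$ they are not good at $2L$, and for $L=m$ there are at most $3m$ blocks. The second terms in (5) therefore total at most
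$$\frac{CH}{m}\sum_LL^{3/4}\le CHm^{-1/4}.$$
At most $28$ blocks are unassigned, and each has $f_j\le6H/m$ by Lemma 1. ∎

### B.5. Proof of Lemma 5

For $W\sim\pi_j$, let $X_j=\langle S_j(W),u\rangle^2/\ell\le4\ell$. Then $\sum_j\mathbb EX_j=\mathcal S_L/\ell$, and values below $1/m$ contribute at most $3$. There are $O(\lambda)$ dyadic numbers in $[1/m,4\ell]$. For $C_3$ large, one of them, say $a$, satisfies
$$a\sum_j\mathbb P(X_j\ge a)\ge400\kappa^2\sqrt{qm}.$$

Choose $\rho=\min\{1,4\kappa^2/a\}$, which is dyadic and at least $1/\ell$. Call a drawn seed a *hit* if $X_j\ge a$. The number of hits is a sum of independent Bernoulli variables with mean
$$\bar N=\frac q\rho\sum_j\mathbb P(X_j\ge a)\ge\frac{400\kappa^2\sqrt{qm}}{\rho a}\ge100.$$
With probability at least $0.96$, there are at least $\bar N/2$ hits.

*Case $a\ge4\kappa^2$.* The final sum of a hit has mean of absolute value at least $\rho\sqrt{a\ell}=2\kappa\sqrt{\rho\ell}$, and variance at most $5\rho\ell$. It crosses the threshold with probability at least $0.9$.

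*Case $a<4\kappa^2$.* Here $\rho=1$, and $D\le300qm$ with probability at least $0.99$. Given the seeds, the final quadratic statistic is a noncentral $\chi_D^2$ variable. Because $n_Z\le\ell$, its noncentrality satisfies $\Lambda\ge a\bar N/2\ge200\kappa^2\sqrt{qm}$. Its mean is $D+\Lambda$ and its variance is $2D+4\Lambda$. By Chebyshev's inequality, it exceeds $D+\kappa\sqrt D$ with probability at least $0.9$. ∎

## Appendix C. Other Proofs

The lower bounds share one template. Put $N=pT$ and $d'=d-1$, and identify $e_d^\perp$ with $\mathbb R^{d'}$. Take
$$\tilde\theta=e_d/T,\qquad u\in\mathbb R^{d'},\qquad \mathcal X_t=\{e_d\}\cup\mathcal Z_t,\quad\mathcal Z_t\subset\mathcal B_{d'}.$$
Assumption 1 holds when $\|u\|\le1/2$. The base action is $e_d$, and its rewards carry no information about $u$. If $\max_{z\in\mathcal Z_t}\langle z,u\rangle\ge\epsilon$ for all $t$ and no alarm occurs, the uncorrected rounds have regret at least $\epsilon T/2-1$.

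Let $\mathbb P_0$ be the law under $u=0$. Let $\mathbb Q$ be the law when $u\sim\mathcal N(0,\sigma^2I)$ is drawn independently of all other inputs. Index the corrections by $s$, with actions $z_s$ and rewards $y_s$.

Under $\mathbb Q$, the posterior after $s$ corrections is $\mathcal N(\hat u_s,\Sigma_s)$, where $\Sigma_s^{-1}=\sigma^{-2}I+\sum_{i\le s}z_iz_i^\top$. Put $v_s=z_s^\top\Sigma_{s-1}z_s\le\sigma^2$. With standard normal innovations $\gamma_s$,
$$\hat u_s-\hat u_{s-1}=\frac{\Sigma_{s-1}z_s}{\sqrt{1+v_s}}\gamma_s.$$
The predictable quadratic variation of the martingale $\hat u_s$ is
$$\sigma^2I-\Sigma_s\preceq\sigma^4\sum_{i\le s}z_iz_i^\top.\tag{6}$$
The predictive law of $y_s$ is $\mathcal N(\langle z_s,\hat u_{s-1}\rangle,1+v_s)$. For any stopped transcript, the chain rule therefore gives
$$\operatorname{KL}(\mathbb Q\|\mathbb P_0)\le\frac12\mathbb E_{\mathbb Q}\sum_s\langle z_s,\hat u_{s-1}\rangle^2+\frac{N\sigma^4}4.\tag{7}$$

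### C.1. Proof of Theorem 2

The first term follows from the standard multi-armed argument. Take $\mathcal Z_t=\{e_1,\dots,e_{d'}\}$. Under $\mathbb P_0$, some $e_i$ is played at most $N/d'$ times in expectation. For $u=\sqrt{d'/N}\,e_i$, Pinsker's inequality bounds the total variation distance from $\mathbb P_0$ by $1/2$. The monitor then stays silent with probability at least $0.4$, so $B^\star(p)\ge c\sqrt{dT/p}$.

For the second term, fix a small constant $c_0$ and set
$$L=\lceil\sqrt{d/p}\rceil,\qquad \sigma=\frac{c_0\,d^{1/8}p^{-3/8}}{\sqrt{T\log T}}.$$
Divide time into $L$ phases of length at most $\ell=\lceil T/L\rceil$. Draw independent standard Gaussian vectors $\xi_i\in\mathbb R^{d'}$. In phase $j$, let $\mathcal Z_t$ be the unordered code
$$\mathcal C_j=\{\xi_i/\|\xi_i\|:i\le T^{3L-2j}\}.$$
The codes are nested, and $T^L$ codewords survive to the end. We first show that an independent Gaussian $u$ is undetectable. We then replace it by a multiple of a surviving codeword.

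**Step 1. Geometry of the code.** Put $\alpha=CL\log T/d$. With probability at least $0.99$:

- (a) distinct codewords satisfy $\langle z,z'\rangle^2\le\alpha$;
- (b) for every $v$, fewer than $d$ codewords satisfy $\langle z,v\rangle^2>\alpha\|v\|^2$.

Indeed, $\mathbb E\exp(d'\langle z,v\rangle^2/4)\le\sqrt2$ for a uniform unit vector $z$ and a fixed unit vector $v$. A union bound over pairs gives (a).

For $d$ fixed indices, the same estimate gives $\mathbb P(\sum\langle z,v\rangle^2>x)\le2^{d/2}e^{-d'x/4}$. Take a union bound over at most $T^{3Ld}$ index sets and a $1/2$-net of the sphere with at most $5^{d'}$ points. Every $d$ codewords then satisfy $\sum\langle z,v\rangle^2\le CL\log T\,\|v\|^2$ for all $v$, which implies (b).

**Step 2. No available action is well aligned with the posterior mean.** Under $\mathbb Q$, consider three further events.

- (c) No codeword played in a phase survives to the next phase. By exchangeability, $\mathcal C_{j+1}$ is a uniform subset of $\mathcal C_j$ given the monitor's history. So (c) fails with probability at most $N/T^2$.
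- (d) $\max_s\|\hat u_s\|^2\le100N\sigma^4$. By (6) and Doob's inequality, this fails with probability at most $0.01$.
- (e) $\max_s|\gamma_s|\le2\sqrt{\log T}$. This fails with probability at most $2/T$.

On (a) and (c), a currently available codeword $z$ has been played at most $\ell$ times. By (6), the predictable variation of $\langle z,\hat u_s\rangle$ is at most $\bar v=\sigma^4(\ell+N\alpha)$.

A union bound over all codewords would be too costly, so we restrict it to a short list. *Flag* a codeword when $\langle z,\hat u_s\rangle^2$ first exceeds $100N\sigma^4\alpha$. On (b) and (d), at most $dN$ codewords are ever flagged. On (e), at its flagging time,
$$|\langle z,\hat u_s\rangle|\le10\sigma^2\sqrt{N\alpha}+2\sigma^2\sqrt{\log T}.$$

Now include the whole code in the initial filtration. The posterior formulas are unchanged, and the flagging times are stopping times. A martingale with conditionally Gaussian increments moves by more than $\sqrt{6\bar v\log T}$ before its predictable variation exceeds $\bar v$ with probability at most $2T^{-3}$. Apply this from the flagging time of each of the first $dN\le T^2$ flagged codewords.

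Consequently, with $\mathbb Q$-probability at least $0.95$, every available codeword at every time satisfies
$$\langle z,\hat u_s\rangle^2\le\bar a^2:=C\sigma^4(\ell+NL/d)\log^2T.\tag{8}$$
Since $\ell+NL/d\le CT\sqrt{p/d}$, we have $N\bar a^2\le Cc_0^4$.

**Step 3. The monitor stays silent under $\mathbb Q$.** Halt the experiment just before any correction that would violate (8). For small $c_0$, inequality (7) shows that the stopped transcript, together with the vectors $\xi_i$, has laws under $\mathbb Q$ and $\mathbb P_0$ within total variation distance $0.05$.

Let $\mathcal E$ be the event that all $T$ rounds are completed with neither an alarm nor a halt. Then
$$\mathbb Q(\mathcal E)\ge1-\delta-0.05-0.05\ge0.8.$$

**Step 4. Planting a surviving codeword.** The likelihood ratio of the stopped transcript under the parameter $v$ is
$$\mathcal L_v=\exp\sum_s\Big(\langle z_s,v\rangle y_s-\tfrac12\langle z_s,v\rangle^2\Big).$$
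We have $\mathbb E_{\mathbb Q}\sum_s\langle z_s,u\rangle^2\le N(\bar a^2+\sigma^2)\le L$. Hence $\mathbb E_{\mathbb Q}|\log\mathcal L_u|\le2L$, and $\mathbb Q(\mathcal L_u>e^{20L})\le0.1$. Writing $\Pi=\mathcal N(0,\sigma^2I)$, we obtain
$$\mathbb E_0\Big[\mathbf 1_{\mathcal E}\int\min\{\mathcal L_v,e^{20L}\}\,\Pi(dv)\Big]\ge0.7.\tag{9}$$

Let $\hat\Pi$ be the empirical law of the vectors $\sigma\xi_i$ with $i\le T^L$. For every transcript, the superlevel sets of $v\mapsto\mathcal L_v$ are defined by quadratic inequalities. This class of sets has VC dimension $O(d^2)$. The expected supremum of $|\Pi-\hat\Pi|$ over the class is therefore at most $CdT^{-L/2}$ (Vershynin 2018, Theorem 8.3.23).

The bound is uniform, so it applies even though the transcript depends on the code. Integrating over superlevel sets, replacing $\Pi$ by $\hat\Pi$ in (9) costs at most $Cd\,e^{20L}T^{-L/2}\le0.1$.

Thus, on average over the code and $i\le T^L$, the monitor stays silent under $u=\sigma\xi_i$ with probability at least $0.6$. Also, $\sqrt d/2\le\|\xi_i\|\le2\sqrt d$ with probability at least $0.9$. Some fixed code and index therefore satisfy these norm bounds and give silence with probability at least $1/2$.

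This is an oblivious instance with $\|u\|\le1/2$, in which $u/\|u\|$ is always available. Hence
$$B^\star(p)\ge\sigma\sqrt d\,T/4-1\ge c\,d^{5/8}p^{-3/8}\sqrt{T/\log T}.\qquad∎$$

### C.2. Proof of Proposition 3

Set $\sigma^2=d'/(4N)$, and let $\mathcal Z_t$ be the part of $\mathcal B_{d'}$ orthogonal to the current $\hat u_s$. By (7), the divergence is at most $d^2/(64N)$. Under $\mathbb Q$, with probability at least $0.8$, there is no alarm and $\|u\|\le1/2$.

The matrix $\sum z_sz_s^\top$ has trace at most $N$, so at most $d'/4$ of its eigenvalues exceed $\sigma^{-2}$. In each round, $\hat u_s^\perp$ therefore contains a subspace of dimension at least $d'/2$ on which the posterior variance is at least $\sigma^2/2$ in every direction. Hence $\max_{z\in\mathcal Z_t}\langle z,u\rangle\ge\sigma\sqrt{d'}/4$ with conditional probability at least $0.99$.

By Markov's inequality, with probability at least $0.96$, this fails in at most $T/4$ rounds. So with probability at least $3/4$, we have $\|u\|\le1/2$ and the uncorrected rounds have regret at least $\sigma\sqrt{d'}\,T/16-1\ge cd\sqrt{T/p}$. The same then holds for some fixed $u$. ∎

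### C.3. Proof of Corollary 1

Until an alarm, the choice between steps 2 and 3 of Algorithm 1 does not depend on rewards. The monitor therefore receives an oblivious sequence of at most $T$ sets, and Theorem 1 applies with $\Phi(p)=\mu d\sqrt T$.

Work on the event of Proposition 1. If $u=0$, step 2 never raises an alarm. For general $u$, before an alarm we have $\|(U-I)u\|_{U^{-1}}\le2\beta_0$, so $\|u\|_U\le\beta$.

A round handled by step 2 has regret at most $3\beta\|x_t^+\|_{U^{-1}}$. By Proposition 1, these rounds have total regret $\tilde O(d\sqrt T)$, and their number is at most $Cd\lambda\beta^2/\Delta^2=\tilde O(pT)$.

In a round handled by step 3, the optimality of $x_t^+$ gives, for every $x\in\mathcal X_t$,
$$|\langle x,u\rangle|\le\beta\|x\|_{U^{-1}}\le\operatorname{gap}_t(x)/2+\Delta.$$
Hence $0\le\langle x_t^\star-\tilde x_t,\theta^\star\rangle\le-\operatorname{gap}_t(x_t^\star)/2+2\Delta$, so the set passed to the monitor contains $x_t^\star$. The regret of the round is at most $\operatorname{gap}_t(x_t)+2h_t(u)$, with $h_t$ computed for that set. These terms sum to at most $4\Delta pT+\tilde O(\Phi(p))=\tilde O(\mu d\sqrt T)$.

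After an alarm, OFUL adds regret $\tilde O(d\sqrt T)$. If $u=0$, no alarm occurs with probability at least $1-2\delta$, and there are then $\tilde O(pT)$ corrections.

For the converse, suppose $N\le pT$ with $p=c'/(d\mu^2)$. Run the given algorithm and raise an alarm just before it exceeds $pT$ corrections. This monitor certifies $\mu d\sqrt T$, which contradicts Theorem 2 when $c'$ is small. ∎
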